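# Convex Surfaces whose Self-Registration Has a Single Local Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence funnel of the ICP algorithm is studied as a property of the shape. We ask whether it can fill the group of rigid motions up to a set of measure zero. In every dimension $n\ge3$ we construct analytic, strictly convex surfaces, arbitrarily close to the sphere, for which the registration of exact and nearly uniformly distributed data has only one local minimizer. If the data form a finite set whose spacing is large compared with the deviation from the sphere, unmodified ICP finds the correct pose from almost every initial position. In the plane, by contrast, every convex curve close enough to a circle, with data distributed by arc length, has a second local minimizer. The construction also yields functions on the sphere ($n\ge3$) which contain no harmonics below a prescribed degree, and whose rotational autocorrelation still has a single local maximum.

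**Keywords:** registration, ICP algorithm, convergence funnel, equilibrium, convex surface, autocorrelation

## 1. Introduction

In shape inspection, points measured on an object are moved rigidly until they fit a model of that object. The iterative closest point (ICP) algorithm of Besl and McKay (1992) does this by local descent. It may stop in a wrong position even when the measurements are exact and cover the whole object. Pottmann et al. (2006) interpret local minimizers as equilibria of a system of forces along surface normals. They also measure the *convergence funnel* of the correct position. Depending on the model, it contains between 6.7% and 30.9% of the initial positions which they test for ICP.

These observations suggest a question about shapes. *Is there a convex surface whose force system has only one stable equilibrium, and whose funnel is 100%?* Such a surface cannot have a rotational symmetry, since this would give a second minimizer. Slightly breaking a nondegenerate symmetry does not help, because the second minimizer survives as a false alignment.

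*Previous Work.* Ranges of successful initial positions were measured by Hügli and Schütz (1997). Global optimality can be obtained by changing the algorithm, for instance by branch and bound (Yang et al., 2016). With known correspondences and generic data there are four equilibria, three of them unstable (Horn, 1987; Yang et al., 2021). Targets have been designed for accurate and unambiguous pose estimation (Choudhuri, 2009; Huang et al., 2022). For alignment by correlation, Vural and Frossard (2013) estimate a neighborhood of the correct translation which is free of other critical points. Kruse et al. (2026) follow maxima on $SO(3)$ from low to high frequencies after an exhaustive search. We know of no closed surface for which the correct pose has been proved to be the only local minimizer of the closest point objective.

The question has a counterpart in statics. A homogeneous convex plate rolling on a line has at least two stable equilibria (Domokos et al., 1994). In space there is a body, the Gömböc, with one stable and one unstable equilibrium (Várkonyi and Domokos, 2006). From that work we take the idea of searching near the sphere. Our energy, which compares the surface with a moved copy of itself, requires a different construction.

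*Contributions and Outline of the Present Paper.* We show that, for exact and evenly distributed data, nearly spherical convex shapes with a single local minimizer exist in dimension three and higher, and do not exist in the plane.

Section 2 collects the tools. Section 3 reduces registration near the sphere to the autocorrelation of a function without first harmonics. Section 4 treats convex curves near the circle (Proposition 4). Section 5 constructs an autocorrelation with a single local maximum for $n\ge3$ by cutting a fine screw thread into the sphere (Proposition 5). Section 6 passes to the ICP iteration and ends with the main result, Proposition 6. Convergence from almost every position is proved there for sufficiently separated finite data, and for general nearly uniform data under a bound on the initial translation.

## 2. Unimodal Functions and Integrals over the Sphere

Throughout, $S$ is the unit sphere in $\mathbb R^n$, $\sigma$ is its normalized area measure, and $m=(n-1)/2$. The letters $c,C$ denote positive constants which may change from line to line.

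*Unimodal Functions.* A *candidate* of a $C^2$ function $A$ on a manifold is a critical point with negative semidefinite Hessian. Every local maximizer is a candidate. We call $A$ *unimodal* on a set if it has exactly one candidate there, and the Hessian at this point is negative definite.

If $A_j\to A$ in $C^2$, every limit of candidates of the $A_j$ is a candidate of $A$. Near a point where $A$ has negative definite Hessian, the $A_j$ are eventually strictly concave on a fixed coordinate ball, and so have at most one critical point in it. This proves the following.

**Proposition 1.** *Let $A_j\to A$ in $C^2$ near a compact set on which $A$ is unimodal with candidate $x_0$. If $x_0$ is a critical point of every $A_j$, then $A_j$ is unimodal on this set for large $j$, with candidate $x_0$.*

*The Procrustes Problem.* We recall a classical fact. Let $P$ be a symmetric positive semidefinite $k\times k$ matrix of rank at least $k-1$, where $k\ge2$, and consider $\operatorname{tr}(PK)$ for $K\in SO(k)$. Put $Q=PK$. Along $K\exp(sX)$, with $X$ skew, the first two derivatives are $\operatorname{tr}(QX)$ and $\operatorname{tr}(QX^2)$.

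At a candidate, $Q$ is therefore symmetric, and any two of its eigenvalues have a nonnegative sum. A negative eigenvalue would force all others to be positive, contrary to $\det Q=\det P\ge0$. So $Q$ is positive semidefinite, and $Q^2=QQ^T=P^2$ gives $Q=P$. Then $K$ fixes a hyperplane pointwise, and $K=I$. The Hessian at $I$ is definite because any two eigenvalues of $P$ have a positive sum.

**Proposition 2.** *For such $P$, the function $\operatorname{tr}(PK)$ is unimodal on $SO(k)$, with candidate $I$.*

*Autocorrelation.* For a real function $f$ on $S$ put

$$A_f(R)=\int f(u)f(Ru)\,d\sigma(u),\qquad R\in SO(n).$$

The identity is always a global maximizer. Spherical harmonics of different degrees contribute separately to $A_f$.

Let $Z_l$ be the Gegenbauer polynomial of degree $l$ belonging to $S$, with $Z_l(1)=1$. For $n\ge3$ and $l\ge1$ it satisfies $|Z_l|<1$ on $(-1,1)$ and $Z_l'(1)>0$. For unit vectors $a,a'$, the Funk–Hecke formula (Groemer, 1996) reads

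$$\int k(u\cdot a)Z_l(u\cdot a')\,d\sigma=Z_l(a\cdot a')\int k(u\cdot a)Z_l(u\cdot a)\,d\sigma. \tag{1}$$

*Oscillatory Integrals.* Let $J=\int\psi(u)e^{is\,u\cdot v}d\sigma$, with $\psi$ smooth, $v\in S$ and $s\ge0$. We use two standard facts (Stein, 1993, Ch. VIII). If the support of $\psi$ keeps a fixed distance from $\pm v$, then for every $N$

$$|J|\le C_N(1+s)^{-N}\|\psi\|_{C^N}. \tag{2}$$

If it keeps a fixed distance from $-v$, then, with a complex constant $c_n\neq0$,

$$s^me^{-is}J\to c_n\psi(v)\qquad(s\to\infty). \tag{3}$$

Suppose that $\psi$, $v$ and $\rho>0$ depend smoothly on parameters in a compact set, and that $s=L\rho$ with $L\to\infty$. Then (3) holds with all parameter derivatives. Indeed, in a chart with $u\cdot v=1-|x|^2/2$, Parseval's formula turns the left side into $\int e^{i|\xi|^2/(2s)}\Psi(\xi)\,d\xi$, where $\Psi$ is a Schwartz function depending smoothly on the parameters.

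## 3. Problem Formulation and Reduction to an Autocorrelation

The model is a closed hypersurface $\Phi\subset\mathbb R^n$. The data are a probability measure $\mu$ on $\Phi$, for example a finite point set with equal weights. A position is a motion $\alpha=(R,t)\in SE(n)$, acting by $\alpha x=Rx+t$. The objective function is

$$F(\alpha)=\int d^2(\alpha x,\Phi)\,d\mu(x).$$

It vanishes at the correct position, which is the identity.

An ICP step chooses closest points $y(x)\in\Phi$ to the points $\alpha x$. The next position $\alpha_+$ is a minimizer over $\alpha'=(R',t')$ of

$$G(\alpha';\alpha)=\int|\alpha'x-y(x)|^2d\mu=\text{const}-2\operatorname{tr}(R'^TM)+|R'\bar x+t'-\bar y|^2. \tag{4}$$

Here $\bar x,\bar y$ are the barycenters and $M=\int(y-\bar y)(x-\bar x)^Td\mu$. We have $F\le G(\cdot\,;\alpha)$, with equality at $\alpha$.

We call $\alpha$ an *equilibrium* if it is a critical point of $G(\cdot\,;\alpha)$ for some choice of closest points. This is the balance of forces and moments of Pottmann et al. (2006, Proposition 3). Local minimizers of $F$ and fixed points of ICP are equilibria, and every equilibrium satisfies $t=\bar y-R\bar x$.

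### 3.1. Nearly Spherical Surfaces

Fix a polynomial $f$ which is orthogonal on $S$ to all linear functions, and put

$$\Phi_\varepsilon=\{(1+\varepsilon f(u))u:\ u\in S\}. \tag{5}$$

For small $\varepsilon>0$ this surface is analytic and strictly convex. We call $\mu$ *$\delta$-uniform* if its radial projection to $S$ has Wasserstein distance at most $\delta$ from $\sigma$. In this section and in Section 6, limits refer to $\varepsilon,\delta\to0$, with no relation between the two.

Outside any fixed ball about the origin, the closest point to $p$ tends locally uniformly to $p/|p|$. The limiting data mass inside such a ball is small with its radius. Hence $\bar x\to0$ and

$$\bar y\to Y(t):=\int\frac{u+t}{|u+t|}\,d\sigma,\qquad M\to M_0(t)R,\quad M_0(t):=\int\frac{u+t}{|u+t|}\,u^Td\sigma. \tag{6}$$

The convergence is uniform in $R$, in bounded $t$, and in the choice of closest points.

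We pair $u$ with $-u$ and use the inequality $\big|p/|p|-q/|q|\big|\le2|p-q|/(|p|+|q|)$ of Dunkl and Williams (1964). This gives

$$|Y(t)|\le\int\frac{2|t|}{|u+t|+|u-t|}\,d\sigma<|t|\qquad(t\ne0). \tag{7}$$

At equilibria $t$ is bounded and $t-Y(t)\to0$. Therefore $t\to0$, uniformly over all equilibria.

For positions in $\Omega=\{(R,t):|t|\le1/2\}$, the data lie in the shell $1/4\le|p|\le2$. There the closest point and the signed distance $D_\varepsilon(p)$ are analytic in $(\varepsilon,p)$, and

$$D_\varepsilon(p)=|p|-1-\varepsilon f(p/|p|)+O(\varepsilon^2).$$

Thus $F$ is analytic on $\Omega$. Its Hessian in $t$ is close to $(2/n)I$ for small $t$, and $\nabla_tF(R,0)=O(\varepsilon)$. So all equilibria satisfy $|t|\le C\varepsilon$.

Put $t=\varepsilon s$. The function $\varepsilon^{-1}D_\varepsilon\big((1+\varepsilon f(u))Ru+\varepsilon s\big)$ extends analytically to $\varepsilon=0$, where it equals $f(u)-f(Ru)+s\cdot Ru$. Squaring and integrating, and using the orthogonality of $f$ to linear functions, we obtain

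$$\varepsilon^{-2}F(R,\varepsilon s)\to2A_f(I)-2A_f(R)+|s|^2/n \tag{8}$$

in $C^2$ for bounded $s$. Proposition 1, applied to the negatives of these functions, yields the reduction.

**Proposition 3.** *Let the polynomial $f$ be orthogonal to the linear functions, and let $A_f$ be unimodal on $SO(n)$. For all small $\varepsilon,\delta>0$ and all $\delta$-uniform data on $\Phi_\varepsilon$, every equilibrium lies in the interior of $\Omega$. At each equilibrium other than the identity, the Hessian of $F$ has a negative eigenvalue. In particular, the identity is the only local minimizer of $F$ on $SE(n)$.*

A linear term in $f$ would be of no use, since to first order it only translates the sphere. We must therefore obtain a unimodal autocorrelation without first harmonics.

## 4. Convex Curves near the Circle

On the circle this is impossible. We prove it in a quantitative form which survives the nonlinear terms. Let $\Gamma$ bound a convex region which contains a disc of radius $1-\varepsilon_0$ and lies in the concentric disc of radius $1+\varepsilon_0$. Let $\mu$ be normalized arc length. No smoothness is assumed, and all constants in this section are absolute.

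*Normalization.* Write $u(\varphi)=(\cos\varphi,\sin\varphi)$, and let $\gamma$ be the reciprocal of the radial function of $\Gamma$ about a point $o$ near the center. The mean of $\gamma u$ is $o/2+O(\varepsilon_0+|o|^2)$. This continuous vector field points outwards on a circle $|o|=C\varepsilon_0$, so it has a zero. We take that zero as origin and scale so that $\gamma$ has mean 1.

Then $\gamma=1-f$, where the Fourier coefficients $\hat f_0,\hat f_{\pm1}$ vanish and $\varepsilon:=\max|f|=O(\varepsilon_0)$. We assume that $\Gamma$ is not a circle and put $\Lambda=\max_k|\hat f_k|\in(0,\varepsilon]$.

By convexity, $\gamma+\gamma''$ is a nonnegative measure of mean 1. Hence $|\hat f_k|\le1/(k^2-1)$ for $k\ge2$, and $f''\le2$. The latter gives $|f'|\le\sqrt{8\varepsilon}$, so $|f|\ge\varepsilon/2$ on an interval of length $c\sqrt\varepsilon$. For the normalized $L^2$ norm we get

$$c\,\varepsilon^{5/2}\le\|f\|^2\le2\sum_{k\ge2}\min\{\Lambda^2,(k^2-1)^{-2}\}\le C\Lambda^{3/2}.$$

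Thus $\varepsilon\le C\Lambda^{3/5}$, and

$$\varepsilon\|f\|^2\le C\Lambda^{21/10}\le C\varepsilon^{1/10}\Lambda^2. \tag{9}$$

*A Second Well.* Put

$$V(\theta)=\|f-f(\cdot+\theta)\|^2=4\sum_{k\ge2}|\hat f_k|^2(1-\cos k\theta),$$

and let $V^*(\theta)=\max_{[0,\theta]}V$. Since $V^*$ is nondecreasing,

$$\int_0^\pi V^*(\theta)(\cos k\theta-\cos\theta)\,d\theta=\int_0^\pi\Big(\sin\theta-\frac{\sin k\theta}k\Big)dV^*\ge0.$$

For $k\ge2$, the same integral with $V$ in place of $V^*$ equals $-2\pi|\hat f_k|^2$. Subtraction gives $\max(V^*-V)\ge\Lambda^2$. So there are $0<\theta_1<\theta_2\le\pi$ with

$$V(\theta_1)-V(\theta_2)\ge\Lambda^2. \tag{10}$$

*Comparison with $F$.* The gauge function $j(p)=|p|\gamma(\arg p)$ is sublinear and at most $(1+\varepsilon)|p|$, so its Lipschitz constant is at most $1+\varepsilon$. This bounds $d(p,\Gamma)$ from below, and radial projection bounds it from above. Together,

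$$d(p,\Gamma)=(1+O(\varepsilon))\,|j(p)-1|.$$

Moreover, $j(p)-|p|$ has Lipschitz constant $O(\sqrt\varepsilon)$. For a moved data point $p=u(\varphi+\theta)/\gamma(\varphi)+t$ with small $t$, this gives

$$j(p)-1=\frac{f(\varphi)-f(\varphi+\theta)}{\gamma(\varphi)}+t\cdot u(\varphi+\theta)+O(\sqrt\varepsilon\,|t|+|t|^2).$$

The arc length element is $(1+O(\varepsilon))\,d\varphi$. Taking $L^2$ norms,

$$\sqrt{F(\theta,t)}=\sqrt{V(\theta)+|t|^2/2}+O\big(\varepsilon\sqrt{V(\theta)}+\sqrt\varepsilon\,|t|+|t|^2\big).$$

We square and split the mixed term $\sqrt{\varepsilon V}\,|t|$ by Young's inequality. For a small absolute constant $t_0$, all $|t|\le t_0$ and small $\varepsilon_0$,

$$\big|F(\theta,t)-V(\theta)-|t|^2/2\big|\le C\varepsilon V(\theta)+|t|^2/4\le\Lambda^2/3+|t|^2/4. \tag{11}$$

The last step uses $V\le4\|f\|^2$ and (9).

Consider $U=\{\theta_1\le\theta\le2\pi-\theta_1,\ |t|\le t_0\}$, which does not contain the identity. On its two end faces, $F>F(\theta_2,0)$ by (10), (11) and the evenness of $V$. For $|t|=t_0$ the same holds, because $F\ge t_0^2/4-\Lambda^2/3$ there, while $F(\theta_2,0)=O(\varepsilon^2)$. So $F$ has a local minimizer inside $U$.

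ICP cannot jump over this barrier. In the plane, the trace in (4) is a sinusoid in the rotation angle, so the set $\{G(\cdot\,;\alpha)\le F(\alpha)\}$ is connected. It contains $\alpha$ and $\alpha_+$, and $F\le F(\alpha)$ on it. Hence the nonempty open set $\{\alpha\in U:F(\alpha)<\min_{\partial U}F\}$ is invariant under ICP.

**Proposition 4.** *There is $\varepsilon_0>0$ with the following property. Let $\Gamma$ bound a convex region lying between concentric discs of radii $1\pm\varepsilon_0$, and let the data be distributed by arc length. Then $F$ has a local minimizer other than the identity. If $\Gamma$ is not a circle, ICP stays away from the identity for a nonempty open set of initial positions.*

For a circle, the first assertion holds because all rotations about the center are minimizers.

## 5. A Unimodal Autocorrelation without Low Harmonics

Let $n\ge3$ and $l_0\ge2$. We combine three functions. A zonal harmonic supplies a profile with several valleys. A screw thread on the northern hemisphere adds a spiral ridge which crosses these valleys. A narrow peak at the north pole suppresses the oscillations which the thread causes near the identity.

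### 5.1. The Construction

Let $a=e_n$ be the north pole, $z=u\cdot a$, and $H\cong SO(n-1)$ the stabilizer of $a$. For a rotation $R$ we write

$$a'=R^{-1}a=\cos\beta\;a+\sin\beta\;\xi,\qquad Ra=\cos\beta\;a+\sin\beta\;\xi',\qquad\rho=|a+a'|=2\cos\frac\beta2.$$

Here $\beta\in[0,\pi]$ is the *tilt* of $R$, and $\xi,\xi'$ are unit vectors in $a^\perp$. For $0<\beta<\pi$, let $\partial_\beta$ be the derivative under left multiplication by rotations in the plane of $a$ and $\xi'$. These change $\beta$ at unit speed and leave $\xi,\xi'$ unchanged.

*The Zonal Harmonic.* Choose an odd $l\ge l_0$ and put $g=Z_l$. Let $f_0$ be $g(z)$ normalized in $L^2$. By (1), $A_{f_0}=g(\cos\beta)$.

We need a function $B\ge0$ with compact support in $(-1,1)$, such that $\sqrt B$ is smooth and

$$g'+B'>0\quad\text{on }[-1,1]. \tag{12}$$

We have $g'(\pm1)>0$ and $g<1$ on $[-1,1)$. So there is $s_1\in(0,1)$ with $g'(s)>0$ for $|s|\ge s_1$ and $g(s)<g(s_1)$ for $s<s_1$. Let $\tilde g$ leave the graph of $g$ in $(-1,-s_1)$, rise steeply to the level $g(s_1)$, and then rise slowly until it rejoins $g$ in $(s_1,1)$. After rounding the corners, $\tilde g\ge g$ and $\tilde g'>0$.

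Take a smooth cutoff $\chi\ge0$, compactly supported in $(-1,1)$, which equals 1 on the support of $\tilde g-g$. For a small constant $c>0$, the function $B=\tilde g-g+c\chi^2=\chi^2(\tilde g-g+c)$ has the required properties.

*The Thread.* Define $h\ge0$ by

$$\tfrac12|c_n|(2z)^{-m}(1-z^2)\,h(z)^2=B(2z^2-1),\qquad0<z<1, \tag{13}$$

and $h=0$ elsewhere. It is smooth, with support in an interval $[z_0,z_1]\subset(0,1)$. With sums over $1\le j\le\lfloor m\rfloor$, put

$$\omega(z)=\Big(\sum z^{2j}\Big)^{-1/2}\sum z^j(e_{2j-1}+ie_{2j}),\qquad w=h\,\omega.$$

The real and imaginary parts of $\omega$ are orthonormal vectors in $a^\perp$. Dot products of complex vectors are bilinear. If $K_\theta\in H$ turns each plane $(e_{2j-1},e_{2j})$ through $\theta$, then $\omega\cdot K_\theta u=e^{i\theta}\omega\cdot u$.

For a large parameter $L$, the thread is

$$f_1(u)=L^{m/2}\operatorname{Re}\big(e^{iLz}\,w(z)\cdot u\big).$$

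For $n=3$ this is $\sqrt L\,h(z)\sqrt{1-z^2}\cos(Lz+\varphi)$, where $\varphi$ is the longitude.

*The Peak.* Let $E(s)=\int e^{sz}d\sigma$. By Laplace's method, $E$ and each of its derivatives are asymptotic to the same multiple of $e^ss^{-m}$ as $s\to\infty$. Put

$$f_2(u)=\eta\,\frac{e^{\kappa z}}{E(\kappa)},\qquad\eta=L^{-1/8},\quad\kappa=L^{7/4}.$$

Then $\int f_2\,d\sigma=\eta$. Since $z-1=-|u-a|^2/2$, we also have $\|f_2\|_{C^N}\le C_N\kappa^{m+N/2}$.

Finally, let $\Pi$ be the projection onto harmonics of degree less than $l_0$, and set

$$f=f_0+(1-\Pi)(f_1+f_2),\qquad A=A_f.$$

We will show that $A$ is unimodal for large $L$. Constants below do not depend on $L$.

### 5.2. The Terms of the Autocorrelation

A term is called *negligible* if its $C^2$ norm is $O(L^{-N})$ for every $N$. We expand $A=A_{f_0+f_1+f_2}-A_{\Pi(f_1+f_2)}$.

The support of $f_1$ avoids both poles. By (2), $\Pi f_1$ and the mixed terms of $f_1$ with $f_0$ are negligible. So are its mixed terms with $f_2$, which are bounded in $C^2$ by $C_NL^{m/2}\kappa^{m+1}(\sqrt\kappa/L)^N$. By (1), both $A_{\Pi f_2}$ and the mixed terms of $f_0$ with $f_2$ are polynomials in $\cos\beta$ with coefficients $O(\eta)$. Therefore

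$$A=g_L(\cos\beta)+A_{f_2}+A_{f_1}+\text{negligible terms}, \tag{14}$$

where $g_L\to g$ are polynomials of degree at most $l$.

The peak contributes

$$A_{f_2}=\eta^2E(\kappa\rho)/E(\kappa)^2. \tag{15}$$

This is nonincreasing in $\beta$, and it is negligible where $\beta$ is bounded away from 0.

The thread contributes $A_{f_1}=A_-+A_+$, where $A_\pm=\frac12L^m\operatorname{Re}J_\pm$ and

$$J_-=\int e^{iLu\cdot(a-a')}\,\big(w(u\cdot a)\cdot u\big)\big(\overline{w(u\cdot a')}\cdot Ru\big)\,d\sigma,$$

$$J_+=\int e^{iLu\cdot(a+a')}\,\big(w(u\cdot a)\cdot u\big)\big(w(u\cdot a')\cdot Ru\big)\,d\sigma.$$

On the support of the integrands, $u\cdot(a+a')\ge2z_0$. So both integrals vanish for $\rho<2z_0$. Otherwise $u\cdot v\ge z_0$ on the support, where $v=(a+a')/\rho$. The support thus keeps a fixed distance from $-v$ and from all unit vectors orthogonal to $v$.

Since $a-a'\perp v$, we may apply (2) to $J_-$ and to its derivatives in $R$:

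$$|\nabla^jA_-|\le C_NL^{m+j}(1+L\beta)^{-N},\qquad j=0,1,2. \tag{16}$$

To $J_+$ we apply (3). We have $v\cdot a=v\cdot a'=\cos(\beta/2)$, and the components of $v$ and $Rv$ in $a^\perp$ are $\sin(\beta/2)\,\xi$ and $\sin(\beta/2)\,\xi'$. With $b_L=\frac12L^me^{-iL\rho}J_+$ and the choice (13), we obtain

$$A_+=\operatorname{Re}(e^{iL\rho}b_L),\qquad b_L\to\frac{c_n}{|c_n|}\,B(\cos\beta)\,(\omega\cdot\xi)(\omega\cdot\xi')\quad\text{in }C^2. \tag{17}$$

Here $\omega$ is evaluated at $\cos(\beta/2)$. In a fixed neighborhood of $\beta=0$ the support also avoids $v$, and $A_+$ is negligible there. Finally, the definition of $J_+$ gives the exact relation

$$b_L(K_\theta R)=e^{i\theta}b_L(R). \tag{18}$$

### 5.3. Candidates Have Small Tilt

Let $R_L$ be candidates of $A$ along a sequence $L\to\infty$, and suppose that $R_L\to R_*$. We claim that the tilt $\beta_*$ of $R_*$ is zero.

If $\beta_*=\pi$, then $A\to g(\cos\beta)$ in $C^2$ near $R_*$, so $R_*$ is a candidate of this limit. But turning $R_*a=-a$ through an angle $s$ gives $g(-\cos s)$, whose second derivative at 0 is $g'(-1)>0$. This case cannot occur.

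Suppose that $0<\beta_*<\pi$. Near $R_*$ we have $A=g_L(\cos\beta)+A_+$, up to negligible terms. The derivative of $A(K_\theta R_L)$ at $\theta=0$ vanishes, so (18) gives

$$\operatorname{Im}(e^{iL\rho}b_L)=O(L^{-N})\quad\text{at }R_L.$$

This removes the large first term in

$$\partial_\beta A_+=-L\,(\partial_\beta\rho)\operatorname{Im}(e^{iL\rho}b_L)+\operatorname{Re}(e^{iL\rho}\partial_\beta b_L).$$

Pass to a subsequence on which $e^{iL\rho(R_L)}c_n/|c_n|\to\zeta$. From $\partial_\beta A(R_L)=0$ and (17) we conclude that

$$\partial_\beta\big[g(\cos\beta)+B(\cos\beta)\,\Theta\big]=0\quad\text{at }R_*,\qquad\Theta:=\operatorname{Re}\big(\zeta(\omega\cdot\xi)(\omega\cdot\xi')\big). \tag{19}$$

Write $\zeta^{1/2}\omega=\omega_1+i\omega_2$ with real orthonormal vectors $\omega_1,\omega_2$. Then

$$\Theta=(\omega_1\cdot\xi)(\omega_1\cdot\xi')-(\omega_2\cdot\xi)(\omega_2\cdot\xi'),\qquad|\Theta|\le1.$$

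We show that $\partial_\beta(B\Theta)=\partial_\beta B$ at $R_*$. If $B(\cos\beta_*)=0$, both sides vanish, because $B\ge0$ forces $B'(\cos\beta_*)=0$.

Let $B(\cos\beta_*)>0$, and consider the functions $A(K_1R_LK_2)$ on $H\times H$. Each has a candidate at $(I,I)$. The tilt does not depend on $(K_1,K_2)$, so by (17) these functions converge in $C^2$. The action of $(K_1,K_2)$ sends $(\xi,\xi')$ to $(K_2^{-1}\xi,K_1\xi')$. Hence the pair $(\xi,\xi')$ of $R_*$ is a candidate of the bilinear form $\Theta$ on the product of two unit spheres of $a^\perp$.

The critical values of this form are among $-1,0,1$. At the value $-1$, turning $\xi$ gives a positive second derivative. At the value 0, both vectors are orthogonal to $\omega_1$ and $\omega_2$, and turning both towards $\omega_1$ gives $\sin^2s$. So a candidate has $\Theta=1$. As this is the maximum of $\Theta$ for every tilt, $\partial_\beta\Theta=0$ there, and again $\partial_\beta(B\Theta)=\partial_\beta B$.

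Now (19) says that $(g'+B')(\cos\beta_*)=0$, which contradicts (12). Thus the tilt of all candidates tends to zero as $L\to\infty$.

### 5.4. The Only Candidate Is the Identity

For small $\beta$, the term $A_+$ is negligible and $\partial_\beta\,g_L(\cos\beta)\le-c\beta$. If also $\beta\ge L^{-7/8}$, then $A_-$ is negligible by (16), and $\partial_\beta A<0$ by (14) and (15). So all candidates have $\beta\le L^{-7/8}=\kappa^{-1/2}$.

In this range, $E'(\kappa\rho)$ is comparable to $E'(2\kappa)$. Hence $\partial_\beta A_{f_2}\le-c\lambda L^m\beta$, where

$$\lambda:=\frac{\eta^2\kappa E'(2\kappa)}{4L^mE(\kappa)^2}\asymp L^{(6+3m)/4}.$$

Since $m\ge1$, both $L^2/\lambda$ and $\kappa/\lambda$ tend to zero. All other terms of $A$ have gradient $O(L^{m+1})$. At candidates we therefore have $\beta\le CL/\lambda$, and so $\sqrt\lambda\,\beta\to0$.

Near $H$ we use the coordinates

$$R=\exp\big((xa^T-ax^T)/\sqrt\lambda\big)\,K,\qquad x\in a^\perp,\ K\in H.$$

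Then $\beta=|x|/\sqrt\lambda$, and for large $L$ all candidates lie in $|x|\le1$. The following limits hold in $C^2$ with respect to $(x,K)$, for $|x|\le2$.

First, $4\lambda(\rho-2)\to-|x|^2$ and $\kappa(\rho-2)\to0$. By (15),

$$L^{-m}\big(A_{f_2}-A_{f_2}(I)\big)=\frac{4\lambda}\kappa\cdot\frac{E(\kappa\rho)-E(2\kappa)}{E'(2\kappa)}\to-|x|^2.$$

Second, $L(a-a')\to0$, so the phase in $J_-$ disappears. Averaging over the spheres $z=\text{const}$ gives

$$L^{-m}A_-\to\operatorname{tr}(PK),\qquad P=\frac1{2(n-1)}\int(1-z^2)\operatorname{Re}(w\bar w^T)\,d\sigma.$$

The matrix $P$ is symmetric and positive semidefinite. A real vector in its kernel is orthogonal to $\omega(z)$ for an interval of values $z$, so its first $2\lfloor m\rfloor$ coordinates vanish. Thus $P$ has rank at least $n-2$ on the $(n-1)$-dimensional space $a^\perp$.

The other terms of (14) vanish in the limit, since $\lambda$ grows only like a power of $L$. Altogether,

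$$L^{-m}\big(A-A_{f_2}(I)\big)\to-|x|^2+\operatorname{tr}(PK).$$

The limit is unimodal by Proposition 2, and the identity is a critical point of $A$. By Proposition 1, $A$ is unimodal for large $L$.

We fix such an $L$. The partial sums of the spherical harmonic expansion of the smooth function $f$ converge in $C^2$, and so do their autocorrelations. A further use of Proposition 1 lets us replace $f$ by a partial sum.

**Proposition 5.** *For every $n\ge3$ and every $l_0\ge2$ there is a polynomial $f$ on $S$, without harmonics of degree less than $l_0$, whose autocorrelation is unimodal on $SO(n)$.*

## 6. The Convergence Funnel of ICP

We fix a polynomial $f$ from Proposition 5 and consider $\delta$-uniform data on $\Phi_\varepsilon$, with $\varepsilon$ and $\delta$ small. Proposition 3 describes the equilibria. It remains to show that ICP almost never ends in an unstable one.

*The Motion Step Is Unique.* By Proposition 2, compactness and the implicit function theorem, $\operatorname{tr}(R'^TM)$ has a unique nondegenerate maximizer whenever $M$ is near a matrix $PR$ with $P$ as in that proposition. This maximizer is analytic in $M$, and it equals $R$ for $M=PR$.

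For large $|t|$, we use that the closest point map has derivative $(I+dW)^{-1}$ on the tangent plane and zero on the normal. Here $d$ is the distance and $W=I+O(\varepsilon)$ is the shape operator. If $P_t$ is the projection onto $t^\perp$, this gives

$$n|t|\,M=P_tR+O(1/|t|)+o(1).$$

For bounded $t$ we use (6). By the divergence theorem, $M_0(t)$ is a positive multiple of the integral of the Hessian of $|p+t|$ over the unit ball, so it is positive definite.

Hence, in every position, $\alpha_+$ is determined uniquely and analytically by $M$ and $\bar y$. Where the closest points are unique we write $\alpha_+=T\alpha$.

*All Orbits Enter $\Omega$.* We have $t_+=\bar y-R_+\bar x$. So $|t_+|\le2$ always, and $t_+=Y(t)+o(1)$ for $|t|\le2$. By (7) and compactness, every orbit enters the interior of $\Omega$ after a bounded number of steps and stays there.

On $\Omega$, the map $T$ is analytic and tends in $C^1$ to $(R,t)\mapsto(R,Y(t))$. The derivative of $Y$ is the mean of the Hessians of $|u+t|$, which is positive definite. Thus $DT$ is invertible throughout $\Omega$.

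*All Orbits Converge.* We follow the standard argument of Absil et al. (2005). The minimizer of $G(\cdot\,;\alpha)$ is unique and nondegenerate, and $G(\cdot\,;\alpha)$ touches $F$ from above at $\alpha$. On the compact set $\Omega$ this gives

$$F(\alpha)-F(T\alpha)\ge c\,|\alpha-T\alpha|^2,\qquad|\nabla F(\alpha)|\le C\,|\alpha-T\alpha|.$$

For an orbit $\alpha_k$, put $\Delta_k=F(\alpha_k)-\lim_jF(\alpha_j)$. Since $F$ is analytic, the Łojasiewicz inequality gives $\Delta_k^\vartheta\le C|\nabla F(\alpha_k)|$ for some $\vartheta\in(0,1)$ and all large $k$. It follows that

$$|\alpha_k-\alpha_{k+1}|\le C\big(\Delta_k^{1-\vartheta}-\Delta_{k+1}^{1-\vartheta}\big).$$

So the orbit has finite length and converges to a fixed point.

*Unstable Equilibria Are Avoided.* Let $G_1$ and $G_{11}$ be the gradient and Hessian of $G$ in its first argument. Differentiating the identities $G_1(T\alpha;\alpha)=0$ and $G_1(\alpha;\alpha)=\nabla F(\alpha)$ at a fixed point, we get

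$$DT=I-G_{11}^{-1}\nabla^2F. \tag{20}$$

Here $G_{11}$ is positive definite. By Proposition 3, $DT$ has an eigenvalue greater than 1 at every fixed point except the identity.

Lee et al. (2019, Theorem 2) prove the following for a $C^1$ self-map of a manifold with everywhere invertible derivative: the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than 1 form a null set. Hence almost every orbit starting in the interior of $\Omega$ converges to the identity.

*Distant Initial Positions.* Outside $\Omega$, data points may meet the cut locus of $\Phi_\varepsilon$. This is a compact null set, and the closest point map is analytic on its complement (see Mantegazza and Mennucci, 2003). Each point of the complement is joined to $\Phi_\varepsilon$ by a normal segment within the complement.

The principal curvatures are $1+O(\varepsilon)$. By Blaschke's rolling theorem, a ball of radius $1-O(\varepsilon)$ rolls freely inside $\Phi_\varepsilon$. So the cut locus lies in a ball $|p|\le C_0\varepsilon$.

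Let the data be finitely many points $x_i$ with mutual distances greater than $2C_0\varepsilon$. Let $\mathcal V$ be the set of positions in which no data point lies on the cut locus. It is open and has full measure.

The set $\mathcal V$ is also connected. For fixed $R$, the excluded translations lie in disjoint closed balls with centers $-Rx_i$. An admissible translation inside one of these balls can be moved just outside it by following a normal segment. The exterior of the balls is connected and contains $t=0$, and $SO(n)$ is connected.

Now $T$ is analytic on $\mathcal V$, and its derivative is invertible on $\Omega\subset\mathcal V$. So the derivative is invertible almost everywhere, and preimages of null sets are null. Almost every orbit therefore remains in $\mathcal V$ and enters $\Omega$ outside the exceptional set found above. We have proved the main result.

**Proposition 6.** *Let $n\ge3$. There are a polynomial $f$ and constants $\varepsilon_1,\delta,C_1>0$ such that, for $0<\varepsilon<\varepsilon_1$, the surface $\Phi_\varepsilon$ of (5) is analytic and strictly convex, and the following holds for all $\delta$-uniform data on it.*

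1. *The identity is the only local minimizer of $F$ on $SE(n)$. At every other equilibrium, the Hessian of $F$ has a negative eigenvalue.*
2. *ICP converges to the identity from almost every initial position $(R,t)$ with $|t|<1/2$.*
3. *If the data are finitely many points with mutual distances greater than $C_1\varepsilon$, then ICP converges to the identity from almost every initial position in $SE(n)$.*

*Remark 7.* The constant $\delta$ does not depend on $\varepsilon$. Normalized surface area is $\delta$-uniform for small $\varepsilon$. A sample in $N$ independent, uniformly distributed directions is $\delta$-uniform with probability tending to 1 as $N\to\infty$. For any such fixed set of directions, all three assertions hold once $\varepsilon$ is small enough.

*Remark 8.* Convergence on these surfaces is slow. By (8) and (20), $DT$ has an eigenvalue $1-O(\varepsilon^2)$ at the identity. This agrees with the analysis of nearly tangential moves by Pottmann et al. (2006, Section 4.2).

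## 7. Conclusion and Future Research

For exact and evenly distributed data, the choice of shape can remove all false local minima of closest point registration. In every dimension $n\ge3$ there are strictly convex surfaces with a single stable equilibrium. For suitable finite samples of them, the funnel of ICP has full measure. No convex curve near the circle has a single stable equilibrium for arc length data.

The construction is asymptotic. We have not determined usable values of $L$, $\varepsilon$ and $\delta$, and an explicit example of low degree would be needed for experiments. Two further questions remain open. Does Proposition 4 hold for all convex curves? And is there a surface in $\mathbb R^3$ with only four equilibria, as many as in registration with known correspondences?
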